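# An approximability dichotomy for generalized fractional programming with signomial or monotone semialgebraic objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies the minimization, over a polytope, of a fixed continuous function $G$ of $p$ affine ratios with positive denominators. Shen, Zhang and Wang obtained a fully polynomial time approximation scheme (FPTAS) when the ratios are positive and $G$ is nonnegative, nondecreasing and subject to a growth condition. We give approximation schemes under weaker conditions, and prove for two broad classes of functions that these conditions are also necessary unless $\mathrm P=\mathrm{NP}$. If $G$ is a polynomial or a signomial with rational coefficients and exponents, one gradient inequality decides the question: when it holds there is an FPTAS, and when it fails even an exponential approximation factor is NP-hard to achieve. If $G$ is semialgebraic and quasi-convex in each variable, for instance monotone, an explicit regularity condition separates the functions with an FPTAS from those with no polynomial time approximation scheme. For an arbitrary continuous semialgebraic $G$, the same condition characterizes when minimization and maximization both have an FPTAS. Both criteria are decidable.

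**MSC:** 90C32; 90C26; 68Q17; 14P10

**Keywords:** generalized fractional programming; approximation algorithm; hardness of approximation; semialgebraic function

## 1 Introduction

Many nonconvex optimization models can be written as

$$
(\mathrm P):\quad
\begin{cases}
\min\ f(x)=G(r_1(x),\dots,r_p(x)),\qquad r_i(x)=\dfrac{u_i(x)}{v_i(x)},\\[1mm]
\text{s.t. } x\in\Omega=\{x\in\mathbb R^n: Ax\le b,\ x\ge0\}.
\end{cases}
$$

Here $G$ is a fixed continuous function on $D=I^p$, where $I=(0,\infty)$ or $I=\mathbb R$. In particular, $p$ is fixed. The input consists of $A$, $b$ and the affine functions $u_i,v_i$, all with integer coefficients of absolute value at most $\lambda$. We assume that $\Omega$ is nonempty and bounded, and that $v_i>0$ and $r_i\in I$ on $\Omega$. We write $\ell$ for the binary length of the input and put $\Lambda=(n+1)\ln((n+1)\lambda)$.

Three classes of functions will be considered.

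(a) *Monotone functions of bounded growth.* Here $I=(0,\infty)$, $G\ge0$, and for some $k\ge1$,
$$
G(y)\le G(y')\ \text{ if } y\le y',\qquad \delta^kG(y)\le G(\delta y)\ \text{ if } 0<\delta<1. \tag{1.1}
$$
Sums, products and polynomials with positive coefficients are of this kind.

(b) *Signomials.* Here $G(y)=\sum_{\alpha\in\mathcal A}g_\alpha y^\alpha$, where $\mathcal A\subset\mathbb Q^p$ is finite and the coefficients $g_\alpha$ are rational numbers of either sign. When $I=\mathbb R$, we require nonnegative integer exponents, so that $G$ is a polynomial.

(c) *Semialgebraic functions.* The graph of $G$ is a finite Boolean combination of polynomial inequalities with integer coefficients. This class contains (b) and allows maxima, minima, absolute values and roots.

Exact minimization is NP-hard already for a product of two affine functions [1]. One therefore looks for approximate solutions in the following sense.

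**Definition 1** Let $f_*$ be the optimal value of (P) and let $0<\varepsilon<1$. A point $\bar x\in\Omega$ is an *$\varepsilon$-approximation solution* if $f(\bar x)\le f_*+\varepsilon|f_*|$. A polynomial time approximation scheme (PTAS) finds such a point in polynomial time for each fixed $\varepsilon$. It is an FPTAS if its running time is polynomial in $\ell$ and $1/\varepsilon$.

Depetrini and Locatelli [2] gave an FPTAS for sums and products of ratios, and Locatelli [3] extended their approach. For functions of a few linear forms, Mittal and Schulz [4] obtained an FPTAS under monotonicity and growth assumptions, building on the geometric grids of Papadimitriou and Yannakakis [5]. Goyal and Ravi [6] treated a class of quasi-concave functions. Our starting point is the theorem of Shen, Zhang and Wang [7, Theorem 4], which solves class (a) with $O((k\Lambda/\varepsilon)^p)$ linear programs.

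Nonmonotone objectives have been studied over the integer points of polytopes of fixed dimension. Hildebrand, Weismantel and Zemmer [8] introduced *sliceable* functions, which vary little on geometric grids built from finitely many affine forms. De Loera et al. [9] approximated polynomials with an error relative to their range, and Hildebrand [10] recently proved such a result by means of Markov's inequality. These works supply sufficient conditions for an FPTAS. We know of no earlier necessary and sufficient condition for problem (P).

Our purpose is to provide such conditions. The results are as follows.

1. Problem (P) has an FPTAS for every semialgebraic $G$ that is *regular* (Definition 2). No monotonicity or sign assumption is needed. The same algorithm covers all of class (a), given an evaluation oracle for $G$, and so recovers the FPTAS of [7] (Theorem 3).

2. A signomial $G$ admits an FPTAS if, for some finite set $C$ of real algebraic numbers and some $k\ge1$,
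$$
\operatorname{dist}(y_i,C)\,|\partial_iG(y)|\le k\,G(y)\qquad\text{for all } i \text{ and all } y\in D \text{ with } G(y)>0. \tag{1.2}
$$
For every other signomial, approximation within a factor $2^{c\ell}$ is NP-hard for some $c>0$ (Theorem 4).

3. Suppose that $\mathrm P\ne\mathrm{NP}$ and that $G$ is semialgebraic but not regular. Then at least one of $G$ and $-G$ admits no PTAS. If $G$ is quasi-convex in each variable, then $G$ itself admits none (Theorem 5).

The algorithms adapt the ideas of [5, 8–10] to ratios. The main contribution is the proof that their hypotheses cannot be weakened within these classes.

Section 2 introduces the regularity condition, and Section 3 gives the algorithms and their complexity. Section 4 proves necessity. Examples follow in Section 5, and Sections 6 and 7 discuss the results.

## 2 Reformulation of the assumptions

Throughout, constants may depend on $G$, but not on the instance or on $\varepsilon$. A *set of centres* is a finite set $C$ of real algebraic numbers with $0\in C$. We write $\rho(t)=\rho_C(t)=\operatorname{dist}(t,C)$. Adding $0$ to the set in (1.2) preserves that condition.

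A *cell* of $C$ is a product of $p$ sets, each of which is a point of $C\cap I$ or a component of $I\setminus C$. The cells partition $D$.

**Definition 2** The function $G$ is *regular* if there are a set of centres $C$ and a modulus $\eta:(0,1)\to(0,1/2]$ such that, for all $\varepsilon\in(0,1)$ and $y\in D$,
$$
|G(y')-G(y)|\le\varepsilon|G(y)|\quad\text{whenever } |y_i'-y_i|\le\eta(\varepsilon)\rho(y_i)\text{ for all } i. \tag{2.1}
$$

Since $\rho(t)\le|t|$, these points $y'$ lie in $D$. Regularity is a coordinatewise, continuous analogue of sliceability [8].

We use the following standard facts [11, 12].

- **(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and first-order sentences are decidable. Every semialgebraic family of nonempty sets has a semialgebraic selection.

- **(F2)** A semialgebraic subset of $\mathbb R$ is a finite union of algebraic points and intervals. The finite members of a semialgebraic family have bounded cardinality. A semialgebraic set of positive measure has an interior point. A semialgebraic function on an open set is $C^1$ on a dense open subset.

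- **(F3)** For small $s>0$, a semialgebraic function $\phi(s)$ is identically zero or equals $s^a\Phi(s^{1/l})$, where $a\in\mathbb Q$, $l$ is a positive integer, and $\Phi$ is analytic at $0$ with $\Phi(0)\ne0$. Consequently,
$$
s\phi'(s)=O(|\phi(s)|),\qquad \phi(s_1)=\phi(s)\Big(1+O\Big(\frac{s_1-s}{s}\Big)\Big)\quad(s\le s_1\le2s). \tag{2.2}
$$

Except for decidability and algebraicity, these facts also hold when real coefficients are allowed.

**Lemma 1**

(i) *A function of class* (a) *is regular, with $C=\{0\}$ and $\eta(\varepsilon)=\varepsilon/(2k)$.*

(ii) *A regular semialgebraic function has a modulus $\eta(\varepsilon)=\varepsilon^K/K$ for some integer $K$.*

(iii) *If a signomial satisfies* (1.2), *then $\{G>0\}$ is a union of cells, and* (2.1) *holds with $\eta(\varepsilon)=\varepsilon/(4pk)$ at every $y$ with $G(y)>0$.*

*Proof* (i) By (1.1), $(1-\eta)^kG(y)\le G(y')\le(1+\eta)^kG(y)$. Both factors are within $\varepsilon$ of $1$.

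(ii) The supremum of the admissible values of $\eta$ is a positive, nondecreasing, semialgebraic function of $\varepsilon$. Apply (F3).

(iii) Let $G(y)>0$, let $y'$ be in the cell of $y$, and put $y(t)=y+t(y'-y)$. As long as $G(y(t))>0$,
$$
\Big|\frac{d}{dt}\ln G(y(t))\Big|\le k\sum_{i:\,y_i'\ne y_i}\frac{|y_i'-y_i|}{\rho(y_i(t))}.
$$
The right side is bounded on $[0,1]$, so $G(y(t))$ cannot reach zero. Thus $G(y')>0$.

A point $y'$ as in (2.1) lies in the cell of $y$, and $\rho(y_i(t))\ge\rho(y_i)/2$. Hence $|\ln(G(y')/G(y))|\le2pk\eta=\varepsilon/2$, which gives (2.1). $\square$

Put $\pi(x)=(u(x),v(x))\in\mathbb R^{2p}$. By Cramer's rule, at a vertex of $\Omega$ each coordinate of $\pi$ is a fraction whose numerator and denominator have absolute value at most $e^\Lambda$. Therefore, on $\Omega$,
$$
e^{-\Lambda}\le v_i\le e^\Lambda,\qquad |u_i|\le e^\Lambda,\qquad\text{and } u_i\ge e^{-\Lambda}\text{ if } I=(0,\infty). \tag{2.3}
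$$

A feasible ratio may be arbitrarily close to a centre. The next lemma shows that a finite grid is nevertheless enough.

**Lemma 2** *Suppose that $G$ is semialgebraic, or that $I=(0,\infty)$ and $C=\{0\}$. There is a constant $K_0$ such that, with $J=\lceil K_0\Lambda\rceil$, some optimal solution $x^*$ satisfies*
$$
\rho(r_i(x^*))\in\{0\}\cup[2^{-J},2^J],\qquad i=1,\dots,p.
$$

*Proof* The upper bound follows from (2.3). So does the lower bound when $I=(0,\infty)$ and $C=\{0\}$.

Let $G$ be semialgebraic. Consider tuples $z=(z^0,\dots,z^{2p})$ of points in the convex set $\{(u,v):v>0,\ u/v\in D\}$, where division is coordinatewise. By (F1), we can select semialgebraically a minimizer $Y(z)$ of $G$ on
$$
\{u/v:(u,v)\in\operatorname{conv}(z^0,\dots,z^{2p})\}.
$$
The map $Y$ depends only on $G$. By Carathéodory's theorem, the image under $\pi$ of an optimal solution lies in the convex hull of the images of $2p+1$ vertices of $\Omega$, with repetition allowed. For this tuple $z$, we have $Y(z)=r(x^*)$ with $x^*$ optimal.

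The graph of $\rho\circ Y_i$ is described by a fixed finite family of integer polynomials $Q(z,t)$. Its fibre over $z$ is a single point. Hence some $Q(z,\cdot)$ is a nonzero polynomial vanishing at $\rho(Y_i(z))$. After clearing denominators, its coefficients are integers of absolute value at most $e^{O(\Lambda)}$. By Cauchy's bound, its nonzero roots have absolute value at least $e^{-O(\Lambda)}$. $\square$

## 3 The approximation algorithms

### 3.1 The algorithms and their correctness

The first algorithm places a geometric grid around every centre. Let $N=\lceil1/\eta(\varepsilon)\rceil$. Let $\mathcal J$ consist of the singletons $\{c\}$ with $c\in C$ and the intervals
$$
c\pm2^j\Big[1+\frac lN,\ 1+\frac{l+1}N\Big],\qquad c\in C,\quad |j|\le J,\quad 0\le l<N,
$$
where $j$ and $l$ are integers.

**Algorithm 1**

**(k1)** For each $(J_1,\dots,J_{p-1})\in\mathcal J^{p-1}$, form the polytope $\{x\in\Omega:r_i(x)\in J_i\text{ for } i<p\}$. If it is nonempty, compute a minimizer $x^-$ and a maximizer $x^+$ of $r_p$ on it.

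**(k2)** For each such polytope, record $x^-$. For every endpoint $t$ of a member of $\mathcal J$ with $r_p(x^-)\le t\le r_p(x^+)$, also record a point of the segment $[x^-,x^+]$ at which $r_p=t$.

**(k3)** Return a recorded point with the smallest value of $f$.

**Theorem 1** *Assume the hypothesis of Lemma 2, and suppose that* (2.1) *holds at $y=r(x)$ for every optimal $x$. Then Algorithm 1 returns an $\varepsilon$-approximation solution.*

*Proof* Take $x^*$ from Lemma 2 and put $y=r(x^*)$. Each $y_i$ belongs to some $J_i\in\mathcal J$ of length at most $\rho(y_i)/N$. The polytope of $(J_1,\dots,J_{p-1})$ contains $x^*$, so $J_p\cap[r_p(x^-),r_p(x^+)]$ is nonempty. Its left endpoint is the value of $r_p$ at a recorded point $\bar x$ of this polytope. Thus $r_i(\bar x)\in J_i$ for all $i$, and (2.1) gives $f(\bar x)\le f_*+\varepsilon|f_*|$. $\square$

Condition (1.2) says nothing about the region $\{G\le0\}$, so that region needs a second algorithm. Let $G$ be a signomial and let $\Omega'\subseteq\Omega$ be a nonempty polytope. A *slice* of $\Omega'$ is obtained by restricting each $v_i$ to an interval $[2^j,2^{j+1}]$ with $j\in\mathbb Z$. When $I=(0,\infty)$, each $u_i$ is also restricted to such an interval. By (2.3), $O(\Lambda^{2p})$ slices cover $\Omega'$.

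The following inequality is of the Markov–Bernstein type. See [13] for general results of this kind.

**Lemma 3** *For each signomial $G$ there is an integer $K_1\ge1$ with the following property. If $x,x'$ lie in one slice and $\phi(t)=f(x+t(x'-x))$, then*
$$
\max_{[0,1]}|\phi'|\le K_1\max_{[0,1]}|\phi-\phi(0)|.
$$

*Proof* On the segment, $v_i=v_i(x)(1+\kappa_it)$ with $\kappa_i\in[-1/2,1]$. If $I=(0,\infty)$, the same holds for $u_i$ with a parameter $\kappa_i'$. Then $\phi$ is a linear combination of the functions
$$
\prod_i\Big(\frac{1+\kappa_i't}{1+\kappa_it}\Big)^{\alpha_i},\qquad\alpha\in\mathcal A.
$$
If $I=\mathbb R$ and $G$ has degree $d$, then $\phi$ is a linear combination of the functions $t^j\prod_i(1+\kappa_it)^{-d}$ with $0\le j\le pd$.

By homogeneity we may assume that the coefficients lie in $[-1,1]$. In both cases $\phi=F(\cdot,\vartheta)$, where $\vartheta$ lies in a fixed compact box $\Theta$ and $F$ is a fixed semialgebraic function, analytic near $[0,1]\times\Theta$.

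Suppose that no constant works for this family. By (F1), there is a semialgebraic curve $\vartheta(s)\in\Theta$ along which the left side is positive and its quotient by $\max|\phi-\phi(0)|$ tends to infinity as $s\to0^+$. By (F3), we may replace $s$ by a power and assume that $\vartheta$ is analytic at $0$. Then
$$
F(t,\vartheta(s))-F(0,\vartheta(s))=s^a\Phi(t,s),
$$
where $\Phi$ is analytic near $[0,1]\times\{0\}$ and $\Phi(\cdot,0)\not\equiv0$. The quotient therefore tends to the finite number $\max|\partial_t\Phi(\cdot,0)|/\max|\Phi(\cdot,0)|$, a contradiction. $\square$

The second algorithm fits a grid to the image of each slice. It uses the familiar device of a large inscribed simplex, as in [14].

**Algorithm 2** Put $N_1=\lceil2pK_1/\varepsilon\rceil$. Perform (k1) and (k2) for every nonempty slice $\Sigma$, with $Z=\pi(\Sigma)$.

**(k1)** Choose $z^0\in Z$. Given $z^0,\dots,z^{j-1}$, look for an affine function $\chi_j$ that vanishes at these points but not on all of $Z$. If there is one, let $z^j$ maximize $|\chi_j|$ on $Z$, and continue. Otherwise stop and put $d=j-1$.

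**(k2)** For each $\mu\in N_1^{-1}\mathbb Z^d\cap[-2^d,2^d]^d$, record a point $x\in\Sigma$ with $\pi(x)=z^0+\sum_j\mu_j(z^j-z^0)$, if one exists.

**(k3)** Return a recorded point with the smallest value of $f$.

**Theorem 2** *For every signomial $G$, Algorithm 2 returns $\bar x\in\Omega'$ with*
$$
f(\bar x)-\min_{\Omega'}f\le\varepsilon\Big(\max_{\Omega'}f-\min_{\Omega'}f\Big).
$$

*Proof* Consider a slice containing a minimizer $x^*$ of $f$ on $\Omega'$. Each $z\in Z$ has unique coordinates $\mu$ as in (k2), and $d\le2p$. We have $\chi_j(z)=\sum_{i\ge j}\mu_i\chi_j(z^i)$. The choice of $z^j$ gives $|\mu_j|\le1+\sum_{i>j}|\mu_i|$, and so $|\mu_j|\le2^{d-j}$. In these coordinates $Z$ contains the standard simplex, and hence a cube of side $1/(2p)$.

Put $\tau=\varepsilon/K_1$. The set $(1-\tau)\pi(x^*)+\tau Z\subseteq Z$ contains a cube of side $\tau/(2p)\ge1/N_1$. It therefore contains a point tested in (k2). This point is $\pi(x^*+\tau(x'-x^*))$ for some $x'\in\Sigma$. Since $f$ depends only on $\pi$, Lemma 3 shows that the recorded value exceeds $f(x^*)$ by at most $\tau K_1(\max_{\Omega'}f-\min_{\Omega'}f)$. $\square$

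### 3.2 The complexity of the algorithms

All points are computed in the fixed number field $\mathbb Q(C)$. Irrational output cannot always be avoided, as $G(y)=(y^2-2)^2$ shows. Linear programs over a fixed real number field can be solved in polynomial time on a Turing machine [15]. For semialgebraic $G$, comparing two values of $G$ amounts by (F1) to finding the signs of finitely many fixed polynomials.

**Theorem 3**

(i) *Let $G$ be regular. Assume that $G$ is semialgebraic, or that $I=(0,\infty)$, $C=\{0\}$ and an evaluation oracle is given. Then an $\varepsilon$-approximation solution is obtained with*
$$
O\big((\Lambda/\eta(\varepsilon))^{p-1}\big)\ \text{linear programs and}\ \ O\big((\Lambda/\eta(\varepsilon))^{p}\big)\ \text{evaluations of } G.
$$
*This is an FPTAS for every regular semialgebraic $G$, and an oracle FPTAS for every $G$ of class* (a).

(ii) *For every signomial satisfying* (1.2), *problem* (P) *has an FPTAS that solves $O((\Lambda/\varepsilon)^{2p})$ linear programs.*

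*Proof* (i) We have $|\mathcal J|=O(\Lambda/\eta(\varepsilon))$. Each optimization in step (k1) of Algorithm 1 is one linear program, by the Charnes–Cooper transformation [16]. Each point in (k2) is found from a linear equation in one unknown. All numbers have polynomial length. Now apply Theorem 1 and Lemma 1(i), (ii).

(ii) Run Algorithm 1 with the modulus of Lemma 1(iii). In addition, for each cell $Q$ on which $G\le0$, run Algorithm 2 on the polytope
$$
\Omega_Q=\{x\in\Omega:r(x)\in\overline Q\},
$$
if it is nonempty. Return the best point found.

If $f_*>0$, Theorem 1 applies. If $f_*\le0$, then by Lemma 1(iii) some $\Omega_Q$ contains an optimal solution. By continuity $f\le0$ on $\Omega_Q$, so the range of $f$ there is at most $|f_*|$. Theorem 2 then gives the required accuracy.

To find $\chi_j$ in Algorithm 2, minimize and maximize over $Z$ each member of a basis of the affine functions vanishing at $z^0,\dots,z^{j-1}$. Step (k1) thus needs $O(1)$ linear programs per slice, and all numbers keep polynomial length. Step (k2) needs $O(\varepsilon^{-2p})$ linear programs per slice. $\square$

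**Remark 1** For class (a), part (i) uses $O((k\Lambda/\varepsilon)^{p-1})$ linear programs, compared with $O((k\Lambda/\varepsilon)^p)$ in [7]. This saving comes from the standard device of optimizing the last coordinate, and we claim no novelty for it.

## 4 The necessity of the conditions

### 4.1 A reduction from satisfiability

We start with a variant of Matsui's encoding of binary choices by points of a parabola [1].

**Lemma 4** *From a 3-CNF formula with $N$ variables one can construct, in polynomial time, a nonempty rational polytope $X$ in a unit cube, with two distinguished coordinates $\theta$ and $q$, such that $\Delta=q-\theta^2$ has the following properties.*

(i) *If the formula is satisfiable, then $\Delta=0$ at some point of $X$.*

(ii) *Every point of $X$ with $\Delta<2^{-4N-1}$ yields a satisfying assignment by rounding.*

*Proof* Use variables $x_j,z_j,\theta_j,q_j\in[0,1]$ for $1\le j\le N$, and put $\theta_0=q_0=0$. Impose
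$$
\theta_j=\frac{3x_j+\theta_{j-1}}4,\qquad q_j=\frac{9x_j+6z_j+q_{j-1}}{16},\qquad z_j\ge x_j+\theta_{j-1}-1.
$$
Also require that the three literal values of each clause, each of the form $x_j$ or $1-x_j$, have sum at least $1$. Let $\theta=\theta_N$ and $q=q_N$. The choice $x_j=1/2$, $z_j=1$ shows that $X\ne\emptyset$.

For $\Delta_j=q_j-\theta_j^2$, expansion gives
$$
16\Delta_j=9x_j(1-x_j)+6(z_j-x_j\theta_{j-1})+\Delta_{j-1}.
$$
A satisfying assignment with $z_j=x_j\theta_{j-1}$ proves (i).

At every point of $X$,
$$
z_j-x_j\theta_{j-1}\ge-\min\{x_j\theta_{j-1},\,(1-x_j)(1-\theta_{j-1})\}\ge-x_j(1-x_j).
$$
Hence $\Delta\ge3\cdot16^{-N}x_j(1-x_j)$ for all $j$. In case (ii) we obtain $x_j(1-x_j)<1/6$, so no $x_j$ lies in $[1/3,2/3]$. Each clause has a literal of value at least $1/3$. That value exceeds $2/3$ and rounds to $1$. $\square$

We now describe the feature of $G$ that causes hardness. It is a curve such that a very small displacement from it, in any direction from a set with nonempty interior, increases $G$. Below, $\circ$ denotes the coordinatewise product and $e_j$ is the $j$th unit vector.

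**Definition 3** A *wall* of a semialgebraic function $G$ consists of a semialgebraic curve $\gamma(s)\in D$, a compact cube $W\subset\mathbb R^p$ with nonempty interior and rational vertices, and a number $\beta\in\{1,\frac12,\frac13,\dots\}$, with the following property. Put $h(s)=s\gamma'(s)$. For all small $s>0$, the set
$$
V(s)=\{\gamma(s)+\sigma\,h(s)\circ w:\ s^{2\beta}\le\sigma\le s^\beta,\ w\in W\}
$$
lies in $D$, and
$$
H(s):=\min_{V(s)}G\ >\ L(s):=G(\gamma(s)).
$$

**Lemma 5** *Let $G$ have a wall, and put $S=|H|+|L|$.*

(i) *If $H-L\ge\kappa S$ for small $s$, where $0<\kappa<1$, then finding a $(\kappa/2)$-approximation solution of* (P) *is NP-hard.*

(ii) *If $0\le L\le s^aH$ for small $s$, where $a>0$, then for some $c>0$ it is NP-hard to find $\bar x\in\Omega$ with*
$$
f(\bar x)\le2^{c\ell}\max\{f_*,0\}. \tag{4.1}
$$

*Proof* By compactness and continuity, $G\ge H(s)-sS(s)$ on a neighbourhood of $V(s)$. Its radius can be chosen as a positive semialgebraic function of $s$. By (F3) there is an integer $K\ge1$ such that, for small $s$,
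$$
G(y)\ge H(s)-sS(s)\quad\text{if } y\in D \text{ and } \operatorname{dist}_\infty(y,V(s))\le s^K. \tag{4.2}
$$
If $I=(0,\infty)$, enlarge $K$ so that also $\gamma_j(s)\ge s^K$ for all $j$.

Given a formula, take $X$ from Lemma 4. Let $M$ be an integer at least as large as $4N+1$ and the encoding length of $X$. Put
$$
\nu=2^{-M},\qquad s=\nu^{4/\beta}.
$$
All estimates below refer to $M\to\infty$ and are uniform in the formula and the feasible point. It will suffice that $M$ also exceeds a constant depending on $G$, so $M$ can be taken polynomial in the size of the formula.

*Step 1: ideal ratios.* Let $w$ be the centre of $W$. The feasible set consists of a point of $X$ together with two vectors $\xi,\xi'\in[-1,1]^p$. Define
$$
v_j=1+\nu w_j\theta,\qquad
\hat u_j=\gamma_j(s)v_j+h_j(s)\big[\nu^4(\theta+\nu w_jq)+\nu^7\xi_j\big],\qquad \hat r_j=\frac{\hat u_j}{v_j}.
$$
Both $\hat u_j$ and $v_j$ are affine, and $1/2\le v_j\le2$. The identity $\theta+\nu w_jq=\theta v_j+\nu w_j\Delta$ gives
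$$
\hat r_j=\gamma_j(s)+h_j(s)\Big[\nu^4\theta+\frac{\nu^5w_j\Delta+\nu^7\xi_j}{v_j}\Big]. \tag{4.3}
$$
Put $s_1=s(1+\nu^4\theta)$. Applying (2.2) to $\gamma_j'$, we get $\gamma_j(s_1)=\gamma_j(s)+h_j(s)(\nu^4\theta+O(\nu^8))$. Therefore
$$
\hat r_j=\gamma_j(s_1)+h_j(s)\Big[\frac{\nu^5w_j\Delta+\nu^7\xi_j}{v_j}+E_j\Big],\qquad E_j=O(\nu^8), \tag{4.4}
$$
where $E_j$ does not depend on $\xi$.

If $\Delta=0$, the choice $\xi_j=-v_jE_j/\nu^7=O(\nu)$ is feasible and gives $\hat r=\gamma(s_1)$.

If $\Delta\ge\nu$, put $\sigma=\nu^5\Delta$. Then
$$
s_1^{2\beta}\le4\nu^8\le\nu^6\le\sigma\le\nu^5\le s_1^\beta.
$$
For every $\xi$, (4.4) and (2.2) give $\hat r_j=\gamma_j(s_1)+\sigma h_j(s_1)(w_j+O(\nu))$. Hence $\hat r\in V(s_1)$.

*Step 2: integer data.* Put $\zeta=s^{K+1}$. Obtain $u_j$ from $\hat u_j$ by replacing $\gamma_j(s)$ and $h_j(s)$ with dyadic approximations of error at most $\zeta$, and then adding $3\zeta\xi_j'$. The functions $\gamma_j,h_j$ are fixed, semialgebraic and bounded by a power of $1/s$. The approximations can therefore be taken with $O(M)$ bits and found by bisection in polynomial time.

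The replacement changes $\hat u_j$ by at most $3\zeta$. Thus $r=u/v$ equals $\hat r$ for a suitable $\xi'$, and always
$$
\|r-\hat r\|_\infty\le12\zeta=o(s^K).
$$
If $I=(0,\infty)$, then (4.3) and (2.2) give $\hat r_j=\gamma_j(s)(1+o(1))$, so $r_j>0$ on the whole feasible set. After shifting $\xi,\xi'$ to be nonnegative and clearing denominators, we have a valid instance of (P). The ratios have only $O(1)$ nonzero coefficients, so $\ell=O(M)$.

*Step 3: the gap.* Write $H,L,S$ for the values at $s$. By Steps 1 and 2, together with (4.2) at $s_1$ and (2.2),
$$
f\ge H-o(S)\quad\text{at every feasible point with }\Delta\ge\nu. \tag{4.5}
$$
Suppose that the formula is satisfiable. Then $f_*\le L(s_1)=L(1+o(1))$, where $s_1$ comes from a point with $\Delta=0$.

In case (i), the map $t\mapsto t+\frac\kappa2|t|$ is increasing. A $(\kappa/2)$-approximation solution therefore satisfies
$$
f(\bar x)\le L+\tfrac\kappa2S+o(S)\le H-\tfrac\kappa2S+o(S).
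$$
In case (ii), $S\le2H$. A point satisfying (4.1) has $f(\bar x)\le2^{c\ell+1}s^aH$, and this is $o(H)$ for a sufficiently small constant $c>0$.

In both cases (4.5) forces $\Delta<\nu$ at $\bar x$. By Lemma 4, rounding $\bar x$ gives a satisfying assignment. We can thus decide satisfiability by rounding $\bar x$ and checking the result. $\square$

### 4.2 The dichotomy theorems

It remains to construct a wall whenever our conditions fail. The next lemma supplies the curve.

For a semialgebraic function $\omega:I\to[0,\infty)$, let $C(\omega)$ consist of $0$ and of all points of $I$ in every neighbourhood of which $\inf\omega=0$.

**Lemma 6** *Exactly one of the following holds.*

(A) *The set $C(\omega)$ is finite, and $\omega\ge\eta\rho_{C(\omega)}$ on $I$ for some $\eta>0$.*

(B) *There are semialgebraic functions $t(s)\in I$ and $\delta(s)$ such that, as $s\to0^+$,*
$$
\omega(t(s))<\delta(s)=o(s|t'(s)|).
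$$

*Moreover,* (A) *holds whenever $\omega\ge\eta\rho_C$ for some set of centres $C$ and some $\eta>0$.*

*Proof* By (2.2), $s|t'(s)|=O(|t(s)-c|)$ for each fixed $c$. So (B) excludes every bound $\omega\ge\eta\rho_C$. It remains to derive (B) when (A) fails.

If $C(\omega)$ is infinite, it contains an open interval on which $\omega$ is continuous, and hence zero. Take $t(s)=c+s$ with $c$ a rational point of that interval.

If $C(\omega)$ is finite, then $\omega/\rho_{C(\omega)}$ tends to zero along some sequence in $I\setminus C(\omega)$. A subsequence tends to $\pm\infty$ or to a real number $c$. In the latter case $\omega\to0$ along it, so $c\in C(\omega)$, and we may assume that it approaches $c$ from one side. Accordingly take $t(s)=\pm1/s$ or $t(s)=c\pm s$. Then $\rho_{C(\omega)}(t(s))\sim s|t'(s)|$. The semialgebraic function $\omega(t(s))/(s|t'(s)|)$ has a limit by (F3), and this limit must be zero.

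In all cases, put $\delta(s)=\omega(t(s))+s^2|t'(s)|$. $\square$

In case (B), (2.2) also gives $\delta(s)\le|t(s)|/2$ for small $s$.

**Theorem 4** *Let $G$ be a signomial as in class* (b). *If* (1.2) *holds for some $C$ and $k$, then* (P) *has an FPTAS. Otherwise there is $c>0$ such that it is NP-hard to find a feasible point with $f(\bar x)\le2^{c\ell}\max\{f_*,0\}$.*

*Proof* The first assertion is Theorem 3(ii). Suppose that (1.2) fails for all $C$ and $k$. Then $G\not\equiv0$, and by analyticity its zero set has empty interior.

Let $C_0$ consist of $0$ and of all $c\in I$ such that $G$ vanishes identically on $D\cap\{y_i=c\}$ for some $i$. This set is semialgebraic and contains no interval, so it is a set of centres. In each of two cases we construct a wall to which Lemma 5(ii) applies.

*Case 1: $G$ takes both signs on an open cell $Q$ of $C_0$.*

Take two points of $Q$ with opposite signs. Perturb them so that $G$ is nonzero at all corners of the box they span. Two adjacent corners then have opposite signs. After renumbering the coordinates, we have
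$$
G(t^-,z)<0<G(t^+,z)
$$
for all $z=(y_2,\dots,y_p)$ in an open box $U$, with all these points in $Q$. Assume $t^-<t^+$; the other order is symmetric.

Let $\psi(z)$ be the largest zero of $G(\cdot,z)$ in $(t^-,t^+)$. Then $G(y_1,z)>0$ for $\psi(z)<y_1\le t^+$. Shrink $U$ so that $\psi$ is $C^1$. If $\psi$ were constant, analyticity would put its value in $C_0$, which is impossible inside an open cell. This also shows that $p\ge2$. Hence $\mu:=\partial_j\psi(z^0)\ne0$ for some $j\ge2$ and some rational $z^0\in U$.

Take
$$
\gamma(s)=\big(\psi(z^0+se_j),\ z^0+se_j\big),\qquad\beta=1,
$$
and a cube $W$ on which $\mu(w_1-w_j)>0$. By the mean value theorem, each point $(y_1,z)\in V(s)$ satisfies
$$
y_1-\psi(z)=\sigma s\big(\mu(w_1-w_j)+o(1)\big)>0.
$$
Also $y_1<t^+$ for small $s$. Thus $H>0=L$, as required.

*Case 2: $G$ takes both signs on no open cell of $C_0$.*

If $G(y)>0$, then $G\ge0$ on any open cell whose closure contains $y$. By continuity, $G\ge0$ on the cell of $y$.

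Define
$$
\omega_i(t)=\max\{\delta\in[0,|t|]:\ \delta|\partial_iG(y)|\le G(y)\text{ for all } y\in D \text{ with } y_i=t,\ G(y)>0\}.
$$
If every $\omega_i$ satisfied (A), then (1.2) would hold with $C=\bigcup_iC(\omega_i)$. So some $\omega_i$ satisfies (B). By (F1), there is a semialgebraic curve $\gamma$ with $\gamma_i(s)=t(s)$ and
$$
0<G(\gamma(s))<\delta(s)|\partial_iG(\gamma(s))|.
$$
Put $h=s\gamma'$ and $P_s(w)=G(\gamma(s)+h(s)\circ w)$. Then
$$
0<P_s(0)=o(|\partial_iP_s(0)|). \tag{4.6}
$$

By (2.2), $|h_j|=O(|\gamma_j-c|)$ for all $j$ and all $c\in C_0$. Hence, for $w$ in a fixed neighbourhood of $0$, the point $\gamma+h\circ w$ stays in the cell of $\gamma$. It follows that $P_s(w)\ge0$ there.

If $I=\mathbb R$, then $P_s$ is a polynomial whose coefficients are semialgebraic in $s$. If $I=(0,\infty)$, then
$$
P_s(w)=\sum_\alpha g_\alpha\gamma(s)^\alpha\prod_j\Big(1+\frac{h_j(s)}{\gamma_j(s)}w_j\Big)^{\alpha_j},
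$$
where the functions $h_j/\gamma_j$ are bounded. In both cases, (F3) gives
$$
P_s(w)=s^a\,\Phi(s^{1/l},w)
$$
with $\Phi$ analytic near the origin. After absorbing the largest possible power of $s^{1/l}$ into $s^a$, we have $\Phi_0:=\Phi(0,\cdot)\not\equiv0$.

By (4.6), $\Phi_0(0)=0$, and so $L(s)=O(s^{a+1/l})$. Moreover, $\Phi_0\ge0$ near $0$. Its lowest nonzero homogeneous part, of degree $d\ge1$, is therefore nonnegative, and is positive on some cube $W$. Hence $\Phi_0(\sigma w)\ge c_1\sigma^d$ for $w\in W$ and small $\sigma>0$, with $c_1>0$. For $\beta=1/(4dl)$ we obtain
$$
H(s)\ge s^a\big(c_1s^{1/(2l)}-O(s^{1/l})\big).
$$
Thus $0<L\le s^{1/(4l)}H$ for small $s$, and Lemma 5(ii) applies. $\square$

We say that $G$ is *quasi-convex in each variable* if its restriction to every segment parallel to a coordinate axis is quasi-convex. This includes all convex functions and all functions that are monotone in each variable.

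**Theorem 5** *Let $G$ be continuous and semialgebraic.*

(i) *If $G$ is regular, then* (P) *has an FPTAS both for $G$ and for $-G$.*

(ii) *If $G$ is not regular, there is $\varepsilon_0>0$ such that finding an $\varepsilon_0$-approximation solution is NP-hard for at least one of $G$ and $-G$.*

(iii) *If $G$ is not regular and is quasi-convex in each variable, then this hardness holds for $G$ itself.*

*Proof* Regularity is unchanged when $G$ is replaced by $-G$, so (i) follows from Theorem 3. Assume now that $G$ is not regular.

*Step 1: two close curves with different values.* For $\varepsilon\in(0,1)$, let $\omega_{i,\varepsilon}(t)$ be the largest $\delta\in[0,|t|/2]$ such that
$$
|G(y+\tau e_i)-G(y)|\le\varepsilon|G(y)|\quad\text{for all } y\in D \text{ with } y_i=t \text{ and all } |\tau|\le\delta.
$$

Suppose that (A) holds for all $i$ and all rational $\varepsilon$. The sets $C(\omega_{i,\varepsilon})$ grow as $\varepsilon$ decreases, and their sizes are bounded by (F2). Their union $C$ is therefore a set of centres. For each rational $\varepsilon$ there is $\eta\in(0,1/2]$ with $\omega_{i,\varepsilon}\ge\eta\rho_C$ for all $i$. Changing one coordinate at a time gives (2.1) with $(1+\varepsilon)^p-1$ in place of $\varepsilon$. Thus $G$ is regular, a contradiction.

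Hence (B) holds for some $i$ and some rational $\varepsilon$, which we fix. By (F1), there are semialgebraic $y(s)$ and $\tau(s)$ with
$$
y_i(s)=t(s),\qquad\tau(s)=o(s|t'(s)|),\qquad|G(y+\tau e_i)-G(y)|>\varepsilon|G(y)|.
$$
Name the two curves $y$ and $y+\tau e_i$ as $\gamma^-$ and $\gamma^+$, in such a way that $G^-:=G(\gamma^-)<G^+:=G(\gamma^+)$ for small $s$. Then $G^+-G^-\ge\frac\varepsilon3(|G^+|+|G^-|)$. For $T=(G^++G^-)/2$, this gives
$$
T-G^-\ge\tfrac\varepsilon9(|T|+|G^-|),\qquad G^+-T\ge\tfrac\varepsilon9(|T|+|G^+|). \tag{4.7}
$$

Put $h^\pm=s(\gamma^\pm)'$. The two curves agree outside coordinate $i$. By (F3), for some $a>0$,
$$
h_i^-/h_i^+\to1,\qquad|\gamma_i^--\gamma_i^+|\le s^a|h_i^+|. \tag{4.8}
$$

*Step 2: a partition of the directions.* Let
$$
R_N=\{(s,\sigma):0<\sigma\le1/N,\ 0<s\le\sigma^N\},\qquad \Psi(s,\sigma,w)=G\big(\gamma^+(s)+\sigma h^+(s)\circ w\big).
$$
The regions $R_N$ decrease with $N$. By (2.2), $\Psi$ is defined on $R_N\times[-1,1]^p$ for all large $N$. For such $N$, define the semialgebraic sets
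$$
U_N^+=\{w\in[-1,1]^p:\Psi\ge T\text{ on } R_N\},\qquad U_N^-=\{w\in[-1,1]^p:\Psi<T\text{ on } R_N\},
$$
and put $U^\pm=\bigcup_NU_N^\pm$.

These two sets partition $[-1,1]^p$. To see this, fix $w$. For each small $\sigma$, the truth value of $\Psi\ge T$ is constant on an interval $0<s<s_0(\sigma)$, where $s_0$ can be chosen positive and semialgebraic. This truth value is the same for all small $\sigma$. Finally, (F3) gives $s_0(\sigma)>\sigma^N$ on $(0,1/N]$ when $N$ is large.

*Step 3: the wall.* Suppose that $U^+$ has positive measure. By (F2), some $U_N^+$ contains a cube $W$ in its interior. Choose $\beta$ with $2\beta<\min\{a,1/N\}$. For small $s$ and $s^{2\beta}\le\sigma\le s^\beta$, we have $(s,\sigma)\in R_N$. By (4.8),
$$
\gamma^-+\sigma h^-\circ w=\gamma^++\sigma h^+\circ(w+o(1))
$$
uniformly for these $\sigma$ and for $w\in W$. Thus $(\gamma^-,W,\beta)$ is a wall of $G$, with $H\ge T$ and $L=G^-$. Since $t\mapsto t-\frac\varepsilon9|t|$ is increasing, (4.7) gives $H-L\ge\frac\varepsilon9(|H|+|L|)$. So Lemma 5(i) applies to $G$.

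If $U^+$ has measure zero, some $U_N^-$ contains a cube $W$. For $2\beta<1/N$, the triple $(\gamma^+,W,\beta)$ is a wall of $-G$, with $H\ge-T$ and $L=-G^+$. By (4.7), Lemma 5(i) applies to $-G$. This proves (ii).

*Step 4: the quasi-convex case.* We have $0\in U^+$. Suppose that $w\in U^+$ and $w_j=0$. Then at least one of the segments $w+[0,1]e_j$ and $w-[0,1]e_j$ lies in $U^+$. Otherwise $w$ would lie between two points of a common set $U_N^-$ on a line parallel to $e_j$, and quasi-convexity in the $j$th variable would give $w\in U_N^-$.

By induction and Fubini's theorem, $U^+\cap(\mathbb R^j\times\{0\})$ has $j$-dimensional measure at least $1$ for $j=1,\dots,p$. The first alternative of Step 3 therefore occurs, which proves (iii). $\square$

**Remark 2** Both criteria can be decided from a description of $G$. By Lemma 6 and the proofs above, (1.2) is equivalent to (A) for all $\omega_i$, and regularity is equivalent to (A) for all $\omega_{i,\varepsilon}$. A semialgebraic subset of $\mathbb R$ is finite exactly when it contains no interval. Both statements are thus first-order sentences, and (F1) applies.

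## 5 Examples

The following examples are worked out analytically. The negative statements assume $\mathrm P\ne\mathrm{NP}$.

**Example 1** Let $I=(0,\infty)$ and $G=y_1^2+y_2^2-ay_1y_2$ with $a\in\mathbb Q$. Class (a) covers only $a\le0$.

For every $a<2$, $G$ is at least a positive multiple of $y_1^2+y_2^2$. Hence (1.2) holds with $C=\{0\}$, and there is an FPTAS. For $a\ge2$, the boundary of $\{G>0\}$ contains an oblique ray, so $\{G>0\}$ is not a union of cells. By Lemma 1(iii) and Theorem 4, even some exponential factor is out of reach.

**Example 2** Let $I=(0,\infty)$, and let
$$
G=y_1^4y_2^2+y_1^2y_2^4+1-3y_1^2y_2^2
$$
be the Motzkin polynomial, which is treated over integer points in [8]. Its only zero in $D$ is $(1,1)$, where its Hessian is positive definite. Near that point, $G$ is at least a positive multiple of $\|y-(1,1)\|^2$ and $\nabla G=O(\|y-(1,1)\|)$.

Outside a neighbourhood of $(1,1)$, the three positive monomials, normalized to have sum $1$, stay away from $(\frac13,\frac13,\frac13)$. By the arithmetic–geometric mean inequality and compactness, $G$ is there at least a positive multiple of their sum, and that sum bounds $|y_i\partial_iG|$ up to a constant. So (1.2) holds with $C=\{0,1\}$, and there is an FPTAS.

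**Example 3** Let $G=(y_1-y_2)^2+1$. At $y=(t+1,t)$ we have $G=\partial_1G=2$, while $\rho(y_1)\to\infty$ as $t\to\infty$. Thus (1.2) fails, although $G$ is convex and at least $1$. With constant denominators the problem would be a convex quadratic program, so the hardness comes from the ratios.

The function $-G$ satisfies (1.2) vacuously and has an FPTAS. It is not regular, since otherwise $G$ would have an FPTAS too. The additional hypothesis of Theorem 5(iii) therefore cannot be dropped.

**Example 4** Write $t_+=\max\{t,0\}$ and let $I=(0,\infty)$. Both
$$
G_1=(y_1-1)_++(y_2-1)_++y_3\quad\text{and}\quad G_2=(y_1+y_2-2)_++y_3
$$
are positive and nondecreasing, and both violate the growth condition in (1.1). The first is regular with $C=\{0,1\}$ and has an FPTAS. The second violates (2.1) at $(t,2-t,s)$, for fixed $t\in(0,2)\setminus C$ and $s\to0^+$, and so has no PTAS.

## 6 Results and discussion

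Neither monotonicity, nor positivity, nor the growth condition in (1.1) is necessary for an FPTAS. In the classes characterized here, what matters is where $G$ can increase rapidly in relative terms. If this happens only near finitely many hyperplanes $y_i=c$, a geometric grid resolves it, because each such hyperplane gives a linear condition on $x$. A wall, by contrast, allows the denominators to encode satisfiability.

The results have three limitations. The function $G$ is fixed, and we have not estimated how the constants depend on it. The running times have been neither optimized nor tested numerically. Finally, for semialgebraic functions that are neither signomials nor quasi-convex in each variable, Theorem 5 classifies only minimization and maximization together. The classification of minimization alone for those functions is left open.

## 7 Conclusion

We have extended the FPTAS of Shen, Zhang and Wang to all regular semialgebraic functions and to all signomials with rational data that satisfy (1.2). Unless $\mathrm P=\mathrm{NP}$, no further such signomial admits even a PTAS, and neither does any further continuous semialgebraic function that is quasi-convex in each variable. For a fixed function in either class, the existence of an approximation scheme for (P) is thus settled by an explicit, decidable criterion.
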